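# Third-Order Conditions for Augmented Lagrange Multipliers and Sharp Duality Gap Rates in Cone Constrained Optimization

Claude

*Autonomous unpublished manuscript*

The known second-order necessary and second-order sufficient conditions for augmented Lagrange multipliers are separated by a gap. We close it for problems with $C^{3,1}$ data that satisfy a second-order growth condition and standard boundedness and localization assumptions. Our criterion applies to any closed convex constraint set in a Hilbert space and to compact solution sets. For finite-dimensional problems with a single solution and polyhedral, second-order cone or semidefinite constraints, it reduces to two homogeneous inequalities.

In that setting we also determine what the second-order necessary condition implies by itself. In semidefinite programming, it holds at a multiplier if and only if the duality gap at that multiplier is $O(\tau^{-\rho_k})$. Here $\tau$ is the penalty parameter, $k$ is the rank defect in strict complementarity, $\rho_0=3$, and $\rho_k=(2^{k+1}-1)/(2^{k+1}-3)$ for $k\ge1$. The exponent is best possible for every $k$. If $k\le1$, or if the constraint set is polyhedral, the gap has exact order $\tau^{-1}$, has exact order $\tau^{-3}$, or is eventually zero.

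*Key words:* augmented Lagrangian; semidefinite programming; third-order conditions; duality gap; error bounds

*MSC2020 subject classification:* Primary: 90C46; secondary: 90C22, 90C31

## 1. Introduction

The method of multipliers of Hestenes (1969) and Powell (1969) rests on the fact that a quadratic penalty can turn a stationary point of the Lagrangian into a minimizer. Rockafellar (1974) developed the corresponding duality theory for nonconvex programs, and Shapiro and Sun (2004) extended it to the problem

$$\min_{x\in\mathscr X} f(x)\quad\text{subject to}\quad G(x)\in K. \tag{1.1}$$

Here $\mathscr X$ is a Banach space, $K$ is a nonempty closed convex subset of a Hilbert space $\mathscr Y$, $f:\mathscr X\to\mathbb R$, and $G:\mathscr X\to\mathscr Y$. An *augmented Lagrange multiplier* is a vector at which the augmented dual function attains the optimal value of (1.1) for a finite penalty parameter.

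Theorem 3.4 of Shapiro and Sun (2004) concerns finite-dimensional problems with a second-order regular set $K$. It shows that the Hessian of the Lagrangian plus a curvature term must be nonnegative on the critical cone. With some additional assumptions, strict positivity is sufficient. The intermediate case is left open. It can occur even under quadratic growth, because growth may be certified by different multipliers in different directions.

Existence theorems for other problem classes were obtained by Rückmann and Shapiro (2009), Zhou et al. (2014) and Kan and Song (2015). Dolgopolik (2017, 2018, 2025) reduced global existence to local existence at the optimal solutions. For parabolically regular sets, Mohammadi et al. (2021) showed that the strict second-order condition is equivalent to *quadratic growth* of the augmented Lagrangian. The variational sufficiency of Rockafellar (2023) covers some degenerate cases, but demands local convexity of the augmented Lagrangian. As far as we know, no condition on the derivatives of the data has been shown to be both necessary and sufficient in the intermediate case.

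In §2 we state three standing assumptions, all implied by the hypotheses of the sufficiency theorem of Shapiro and Sun. In §3 we characterize augmented Lagrange multipliers under these assumptions, for $C^{3,1}$ data. Theorem 3.1 needs no regularity of $K$, constraint qualification, finite dimensionality or isolated solution. Theorem 3.2 is an explicit no-gap version of their theorem for polyhedral, second-order cone and semidefinite constraints. We ask for more smoothness than their $C^2$, but an example shows that no criterion using only first and second derivatives exists.

In §4 we treat finite-dimensional problems with a single solution and ask how large the duality gap can be when only the second-order necessary condition holds. For semidefinite programs, Corollary 4.1 and Theorem 4.3 give the exact worst-case exponent as a function of the defect of strict complementarity. This also shows for which powers $p$ the necessary condition becomes sufficient when $\|y\|^p$ is added to the augmenting function.

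We write $T_K(z)$ and $N_K(z)$ for the tangent and normal cones, and $\sigma(\lambda,\cdot)$ for the support function. The second-order tangent set $T_K^2(z,d)$ consists of those $w$ with $\operatorname{dist}(z+td+\frac12t^2w,K)=o(t^2)$ as $t\downarrow0$. The set $K$ is *second-order regular* at $z$ if $\operatorname{dist}(w_n,T_K^2(z,d))\to0$ whenever $d\in T_K(z)$, $z+t_nd+\frac12t_n^2w_n\in K$, $t_n\downarrow0$ and $t_nw_n\to0$.

The Lagrangian is $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, and $\Lambda(x)$ is the set of $\lambda\in N_K(G(x))$ with $D_xL(x,\lambda)=0$. A mapping is $C^{m,1}$ if its $m$th derivative is locally Lipschitz. The cone of positive semidefinite $m\times m$ matrices is $\mathbb S^m_+$, and matrices carry the Frobenius norm. The letters $M$ and $c$ denote positive constants that may change from line to line. We write $a(\tau)\asymp b(\tau)$ if $c\,b(\tau)\le a(\tau)\le Mb(\tau)$ for large $\tau$.

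## 2. The augmented duality gap

Let $v(y):=\inf\{f(x):G(x)+y\in K\}$, and suppose that $v(0)$ is finite. The augmented dual function is

$$g(\lambda,\tau):=\inf_{y\in\mathscr Y}\{v(y)-\langle\lambda,y\rangle+\tau\|y\|^2\}.$$

The dual problem $(D_\tau)$ is to maximize $g(\cdot,\tau)$. To a pair $(x,z)\in\mathscr X\times K$ we always associate

$$y:=z-G(x),\qquad W(x,z):=f(x)-v(0)-\langle\lambda,y\rangle .$$

The duality gap at $\lambda$ is then

$$\Delta(\lambda,\tau):=v(0)-g(\lambda,\tau)=\sup_{(x,z)\in\mathscr X\times K}\{-W(x,z)-\tau\|y\|^2\}\ \ge 0. \tag{2.1}$$

The set $\mathscr A$ of augmented Lagrange multipliers consists of those $\lambda$ with $\Delta(\lambda,\tau)=0$ for some $\tau\ge0$.

For $1<p\le2$, let $\mathscr A_p$ be the set of $\lambda$ such that, for some $\tau\ge0$,

$$v(y)\ge v(0)+\langle\lambda,y\rangle-\tau(\|y\|^p+\|y\|^2)\qquad\forall y\in\mathscr Y .$$

These are the multipliers for the augmenting function $\|y\|^p+\|y\|^2$ (cf. Rockafellar and Wets 1998, §11.K). The sets $\mathscr A_p$ decrease as $p$ increases, and $\mathscr A_2=\mathscr A$. Maximization over $\|y\|$ gives

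$$\lambda\in\mathscr A_p,\ \ p<2\quad\Longrightarrow\quad\Delta(\lambda,\tau)=O\big(\tau^{-p/(2-p)}\big). \tag{2.2}$$

Let $S$ be a nonempty compact set of optimal solutions of (1.1). **The following three conditions are assumed in all results below.**

**Condition (R).** For some constants $a$ and $b$, one has $v(y)\ge a-b\|y\|^2$ for all $y$.

**Condition (Loc).** For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $\|y\|\le\varepsilon$ and $v(y)<v(0)+\varepsilon$, then the infimum defining $v(y)$ is unchanged by the additional constraint $\operatorname{dist}(x,S)<\delta$.

**Condition (Q).** There is $c>0$ such that, for all $x$ near $S$,

$$\max\{f(x)-v(0),\ \operatorname{dist}(G(x),K)\}\ge c\,\operatorname{dist}(x,S)^2 .$$

Condition (R) is due to Rockafellar (1974). Condition (Loc) holds with $S=\{x_0\}$ if the perturbed problems have optimal solutions tending to $x_0$, as Shapiro and Sun assume.

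For $S=\{x_0\}$, condition (Q) says that $x_0$ is an essential local minimizer of second order (Gfrerer 2006, Benko et al. 2023). For smooth data it follows from ordinary quadratic growth together with metric subregularity of the constraints. It also follows from the strict second-order condition, as we verify after Lemma 4.1.

If $W(x,z)<0$, then $f(x)-v(0)\le\|\lambda\|\|y\|$. Also $\operatorname{dist}(G(x),K)\le\|y\|$. Hence (Q) gives a constant $\kappa$ such that, for $x$ near $S$,

$$W(x,z)<0\quad\Longrightarrow\quad\operatorname{dist}(x,S)^2\le\kappa\|y\|. \tag{2.3}$$

The next lemma is a version of the localization argument of Shapiro and Sun (2004, Lemma 3.1).

**Lemma 2.1.** *Let $1\le p\le2$ and $a,\delta>0$. Suppose that $W(x,z)\ge-a\|y\|^p$ whenever $z\in K$, $\operatorname{dist}(x,S)<\delta$ and $\|y\|<\delta$. Then, for some $\tau_0$,*

$$v(y)\ge v(0)+\langle\lambda,y\rangle-a\|y\|^p-\tau_0\|y\|^2\qquad\forall y\in\mathscr Y .$$

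*Thus $\lambda\in\mathscr A_p$ if $p>1$, and $\limsup_{\tau\to\infty}\tau\Delta(\lambda,\tau)\le a^2/4$ if $p=1$.*

**Proof.** Take $\varepsilon<\delta$ as in (Loc), and let $\|y\|\le\varepsilon/(1+\|\lambda\|)$. If $v(y)\ge v(0)+\varepsilon$, the inequality is clear. Otherwise $v(y)-v(0)-\langle\lambda,y\rangle$ is an infimum of values $W(x,G(x)+y)$ with $\operatorname{dist}(x,S)<\delta$, so it is at least $-a\|y\|^p$. For the remaining $y$, the inequality follows from (R) when $\tau_0$ is large. □

## 3. Characterization of augmented Lagrange multipliers

By (2.3), a term of order $\operatorname{dist}(x,S)^4$ can be absorbed by the penalty at all points that matter. We may therefore linearize the constraint and truncate the Lagrangian after its cubic term. For $\bar x\in S$, $h\in\mathscr X$ and $z\in K$, put

$$W_3:=\langle\lambda,G(\bar x)-z\rangle+\tfrac12D^2_{xx}L(\bar x,\lambda)(h,h)+\tfrac16D^3_{xxx}L(\bar x,\lambda)(h,h,h),$$

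$$\eta:=z-G(\bar x)-DG(\bar x)h .$$

**Theorem 3.1.** *Let $f$ and $G$ be $C^{3,1}$ near $S$. Then $\lambda\in\mathscr A$ if and only if $\lambda\in\bigcap_{\bar x\in S}\Lambda(\bar x)$ and, for some $\tau\ge0$,*

$$W_3+\tau\big(\|\eta\|^2+\|h\|^4\big)\ge0\qquad\forall\,\bar x\in S,\ h\in\mathscr X,\ z\in K. \tag{3.1}$$

**Proof.** If $\lambda\in\mathscr A$, then for some $\tau$ the function $W+\tau\|y\|^2$ attains its minimum over $\mathscr X\times K$ at each point $(\bar x,G(\bar x))$. The first-order conditions give $\lambda\in\Lambda(\bar x)$. So in both directions we may assume that $\lambda\in\Lambda(\bar x)$ for all $\bar x\in S$.

For $x=\bar x+h$ we have $W(x,z)=L(x,\lambda)-L(\bar x,\lambda)+\langle\lambda,G(\bar x)-z\rangle$. Since $S$ is compact, there are $\delta$ and $M$, independent of $\bar x$ and $z$, such that

$$|W-W_3|\le M\|h\|^4,\qquad\|y-\eta\|\le M\|h\|^2\qquad\text{for }\|h\|\le\delta. \tag{3.2}$$

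Suppose that $W+\tau\|y\|^2\ge0$ on $\mathscr X\times K$. Then (3.2) gives (3.1), with a larger $\tau$, for $\|h\|\le\delta$. For $\|h\|\ge\delta$, the first term of $W_3$ is nonnegative, and $\tau\|h\|^4$ dominates the other two when $\tau$ is large.

Conversely, suppose that (3.1) holds. Let $x$ be near $S$ with $W(x,z)<0$, and let $\bar x$ be a point of $S$ nearest to $x$. Then $\|h\|^2\le\kappa\|y\|$ by (2.3), and hence $\|\eta\|\le M\|y\|$. Now (3.1) and (3.2) give $W\ge-M\|y\|^2$, and Lemma 2.1 applies with $p=2$. □

If $S=\{x_0\}$, it suffices to check (3.1) for $(h,z)$ near $(0,G(x_0))$. Outside such a neighborhood either $\|h\|$ is bounded away from zero, or $h$ is small and $\|\eta\|$ is bounded away from zero. In both cases a large $\tau$ gives the inequality.

Condition (Q) cannot be omitted. Take $G(x)=x^m$ on $\mathbb R$, with $m\ge3$ odd, and $K=\{0\}$. For $f=0$ we have $0\in\mathscr A$. For $f=-x^{2m-2}$ we have $v(y)=-|y|^{2-2/m}$ and $\mathscr A=\emptyset$. Both problems satisfy (R) and (Loc), and their derivatives at $0$ agree up to order $2m-3$.

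### 3.1. Third-order conditions

From now on, $\mathscr X$ and $\mathscr Y$ are finite-dimensional Euclidean spaces, $S=\{x_0\}$, and $\lambda\in\Lambda(x_0)$. We abbreviate

$$z_0:=G(x_0),\qquad A:=DG(x_0),\qquad H:=D^2_{xx}L(x_0,\lambda),$$

$$\chi(h):=D^3_{xxx}L(x_0,\lambda)(h,h,h),\qquad \iota(z):=\langle\lambda,z_0-z\rangle .$$

Note that $\iota\ge0$ on $K$. The critical cones and the curvature term are

$$\mathscr C:=T_K(z_0)\cap\lambda^\perp,\qquad C:=A^{-1}\mathscr C,\qquad\phi(d):=-\sigma(\lambda,T^2_K(z_0,d)).$$

The second-order necessary condition (3.35) of Shapiro and Sun reads

$$\Psi(h):=\langle Hh,h\rangle+\phi(Ah)\ge0\qquad\forall h\in C. \tag{3.3}$$

Their sufficient condition is $\Psi>0$ on $C\setminus\{0\}$. We also use

$$q_\tau(h,d):=\langle Hh,h\rangle+\phi(d)+2\tau\|d-Ah\|^2,\qquad\Theta_\tau(h):=\min_{d\in\mathscr C}q_\tau(h,d).$$

The function $\Theta_\tau$ is the left-hand side of their condition (3.28).

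Call $K$ *standard* if it is a finite product of convex polyhedra, second-order cones and positive semidefinite cones. Standard sets are second-order regular (Bonnans and Shapiro 2000, §§3.3.3 and 3.4.4). We need a two-sided quantitative form of this property.

**Lemma 3.1.** *Let $K$ be standard. Then $\phi$ agrees on $\mathscr C$ with a positive semidefinite quadratic form on $\mathscr Y$, also denoted $\phi$. Moreover, there are $M,\delta>0$ with the following properties.*

(i) *For every $z\in K$ with $r:=\|z-z_0\|\le\delta$, there are $d\in\mathscr C$ and $s\in[0,\iota(z)]$ such that*

$$\iota(z)\ge s+\tfrac12(1-Mr)\phi(d),\qquad\|z-z_0-d\|^2\le M(rs+r^4).$$

(ii) *For every $d\in\mathscr C$ with $\|d\|\le\delta$, there is $z\in K$ such that*

$$\iota(z)\le\tfrac12(1+M\|d\|)\phi(d),\qquad\|z-z_0-d\|\le M\|d\|^2 .$$

**Proof.** The assertions pass to products by summation, so we consider one factor.

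*Locally conical cases.* Suppose that $K$ is polyhedral, or that $K$ is a second-order cone and $z_0$ is its vertex or an interior point. Then $K-z_0$ coincides with $T_K(z_0)$ near $0$, and $\phi=0$ on $\mathscr C$. In (ii), take $z=z_0+d$. In (i), take $s=\iota(z)$. It remains to show that $\operatorname{dist}(z-z_0,\mathscr C)^2\le Mrs$.

For polyhedral $K$, this distance is at most $r$, and it is at most $Ms$ by the error bound of Hoffman (1952). For $K=\{(t,w):t\ge\|w\|\}$, the claim is trivial if $\lambda=0$. If $-\lambda\in\operatorname{int}K$, it follows from $s\ge cr$. In the remaining case $z_0=0$ and $-\lambda=\mu(1,-e)$, with $\mu>0$ and $\|e\|=1$. Then $t(1,e)\in\mathscr C$, and

$$\|w-te\|^2\le2t(t-\langle e,w\rangle)=2ts/\mu .$$

*The semidefinite cone.* In a suitable orthonormal basis, $z_0=\operatorname{diag}(P,0,0)$ and $\lambda=-\operatorname{diag}(0,0,\Gamma)$, with $P,\Gamma\succ0$. Denote the three index blocks by $\alpha,\beta,\gamma$, and let $\nu:=\beta\cup\gamma$. By Bonnans and Shapiro (2000, §5.3),

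$$\mathscr C=\{U:U_{\beta\beta}\succeq0,\ U_{\beta\gamma}=0,\ U_{\gamma\gamma}=0\},\qquad\phi(U)=2\langle\Gamma,U_{\gamma\alpha}P^{-1}U_{\alpha\gamma}\rangle .$$

Define

$$\Phi(U):=z_0+U+\operatorname{diag}\big(0,\ U_{\nu\alpha}(P+U_{\alpha\alpha})^{-1}U_{\alpha\nu}\big).$$

This is a local diffeomorphism at $0$, and $\Phi(U)=z_0+U+O(\|U\|^2)$. By the Schur complement criterion, $\Phi(U)\succeq0$ if and only if $U_{\nu\nu}\succeq0$. Furthermore,

$$\iota(\Phi(U))=\langle\Gamma,U_{\gamma\gamma}\rangle+\langle\Gamma,U_{\gamma\alpha}(P+U_{\alpha\alpha})^{-1}U_{\alpha\gamma}\rangle ,$$

and the last term lies between the two numbers $\frac12(1\pm M\|U\|)\phi(U)$.

For (ii), take $z=\Phi(d)$. For (i), write $z=\Phi(U)$ and put $s:=\langle\Gamma,U_{\gamma\gamma}\rangle$. Obtain $d$ from $U$ by setting the $\beta\gamma$, $\gamma\beta$ and $\gamma\gamma$ blocks to zero. Then $\phi(d)=\phi(U)$. Since $U_{\nu\nu}\succeq0$,

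$$\|U_{\beta\gamma}\|^2\le\operatorname{tr}U_{\beta\beta}\,\operatorname{tr}U_{\gamma\gamma}\le Mrs,\qquad\|U_{\gamma\gamma}\|^2\le Mrs .$$

*A nonzero boundary point of the second-order cone.* In suitable linear coordinates, $z_0=(a_0,0,0)$ with $a_0>0$, and $K$ is locally $\{(a,b,w):b\ge\|w\|^2/a\}$. Also $\iota=\mu b$ with $\mu\ge0$. Thus $\mathscr C=\{U:U_b\ge0,\ \mu U_b=0\}$ and $\phi(U)=2\mu\|U_w\|^2/a_0$. The preceding argument applies with

$$\Phi(U):=z_0+U+\big(0,\|U_w\|^2/(a_0+U_a),0\big),\qquad s:=\mu U_b .$$

In (i), take $d=U$ if $\mu=0$, and $d=(U_a,0,U_w)$ if $\mu>0$. □

The factors $1-Mr$ and $1+M\|d\|$ in Lemma 3.1 produce third-order errors, which might be expected to enter the criterion. The next lemma shows that they can be absorbed. For equality constraints, it is related to the analysis of semidefinite augmented Hessians by Anstreicher and Wright (2000).

**Lemma 3.2.** *Let $K$ be standard, and suppose that $q_\tau\ge0$ on $\mathscr X\times\mathscr C$. Then there is $M$ such that*

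$$\phi(d)\le Mq_{\tau+1}(h,d)\qquad\forall(h,d)\in\mathscr X\times\mathscr C .$$

**Proof.** For fixed $d\in\mathscr C$, the function $q_\tau(\cdot,d)$ is a nonnegative quadratic on $\mathscr X$ whose Hessian does not depend on $d$. Its gradient therefore satisfies

$$\|2Hh-4\tau A^*(d-Ah)\|^2\le Mq_\tau(h,d).$$

Also $2\|d-Ah\|^2\le q_{\tau+1}(h,d)$. Hence $\|Hh\|^2\le Mq_{\tau+1}(h,d)$. Diagonalizing $H$ shows that $|\langle Hh,h\rangle|\le M\|Hh\|^2$. Finally, $\phi(d)\le q_{\tau+1}(h,d)+|\langle Hh,h\rangle|$. □

**Theorem 3.2.** *Let $K$ be standard, and let $f$ and $G$ be $C^{3,1}$ near $x_0$. Then $\lambda\in\mathscr A$ if and only if there is $\tau>0$ such that, for all $h\in\mathscr X$,*

$$\Theta_\tau(h)\ge0, \tag{3.4}$$

$$\chi(h)+\tau\|h\|^2\sqrt{\Theta_\tau(h)}\ge0. \tag{3.5}$$

**Proof.** Both inequalities are preserved when $\tau$ increases. We show that together they are equivalent to (3.1).

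Suppose that (3.1) holds. For small $u=(h,d)\in\mathscr X\times\mathscr C$, insert the point $z$ of Lemma 3.1(ii). Since $\|\eta\|^2\le2\|d-Ah\|^2+M\|u\|^4$, we obtain, for some $\tau_1>0$,

$$q_{\tau_1}(u)+M\|u\|\phi(d)+\tfrac13\chi(h)+\tau_1\|u\|^4\ge0. \tag{3.6}$$

Replace $u$ by $tu$, divide by $t^2$, and let $t\downarrow0$. This gives $q_{\tau_1}\ge0$ on $\mathscr X\times\mathscr C$, which is (3.4).

Put $q:=q_{\tau_1+1}$. By Lemma 3.2, the first two terms of (3.6) sum to at most $2q(u)$ for small $u$. Hence

$$2q(u)+\tfrac13\chi(h)+\tau_2\|u\|^4\ge0$$

for small $u$ and every $\tau_2\ge\tau_1$. If $\tau_2$ is large, this holds on all of $\mathscr X\times\mathscr C$, because $q\ge0$. Replace $u$ by $tu$, divide by $t^3$, and take the infimum over $t>0$. The result is

$$\chi(h)\ge-M\|u\|^2\sqrt{q(u)} .$$

Now let $d$ minimize $q(h,\cdot)$ on $\mathscr C$. Comparison with $d=0$ gives $\|d-Ah\|\le\|Ah\|$, so $\|u\|\le M\|h\|$. This proves (3.5) for large $\tau$.

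Conversely, let (3.4) and (3.5) hold with $\tau=\tau_1$, and put $q:=q_{\tau_1+1}$. Let $(h,z)\in\mathscr X\times K$ be near $(0,z_0)$, and take $r,d,s$ from Lemma 3.1(i). Since $\Theta_{\tau_1}(h)\le q(h,d)$, condition (3.5) and Young's inequality give

$$\tfrac16\chi(h)\ge-\tfrac18q(h,d)-M\|h\|^4 .$$

We also have $\|d-Ah\|^2\le2\|\eta\|^2+M(rs+r^4)$. Using Lemma 3.2, we obtain

$$\begin{aligned}W_3&\ge s+\tfrac12q(h,d)-(\tau_1+1)\|d-Ah\|^2-Mr\phi(d)+\tfrac16\chi(h)\\&\ge(1-Mr)s+\big(\tfrac38-Mr\big)q(h,d)-M\big(\|\eta\|^2+r^4+\|h\|^4\big).\end{aligned}$$

The first two terms of the last line are nonnegative for small $r$. Moreover, $r\le\|\eta\|+\|A\|\|h\|$, so $r^4\le M(\|\eta\|^2+\|h\|^4)$. Thus (3.1) holds near $(0,z_0)$, which suffices. □

Inequality (3.4) is the necessary condition of Shapiro and Sun, so (3.5) is exactly what must be added to it. Under their sufficient condition, $\Theta_\tau(h)\ge c\|h\|^2$ for large $\tau$, and then (3.5) is automatic.

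Inequality (3.5) is also automatic when $\chi=0$. Hence, in the setting of Theorem 3.2, *condition (3.4) alone is necessary and sufficient when $f$ and $G$ are quadratic*. This includes quadratically constrained programs and bilinear matrix inequalities with quadratic objectives.

When $\mathscr C$ is polyhedral, the parameter $\tau$ can be eliminated. This is the case for polyhedral $K$, for $K=\mathbb S^m_+$ with $|\beta|\le1$, for a second-order cone unless $z_0=\lambda=0$, and for products of these. Consider the condition

$$h\in C,\ \ \Psi(h)=0\quad\Longrightarrow\quad Hh=0\ \text{ and }\ \chi(h)\ge0. \tag{3.7}$$

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that (3.3) holds.*

(a) *If (3.7) fails, then $\Delta(\lambda,\tau)\ge c\tau^{-3}$ for large $\tau$.*

(b) *If (3.7) holds and $\mathscr C$ is polyhedral, then $\lambda\in\mathscr A$.*

**Proof.** (a) Let $h$ violate (3.7), and let $w\in\mathscr X$. Put $x_t:=x_0+th+t^2w$, and let $z_t$ correspond to $d=tAh$ in Lemma 3.1(ii). Then $\|y_t\|\le M't^2$, and

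$$W(x_t,z_t)\le t^3\big(\langle Hh,w\rangle+\tfrac16\chi(h)+M\phi(Ah)\big)+O(t^4),$$

where $M$ does not depend on $w$. If $Hh\ne0$, we can choose $w$ so that the coefficient of $t^3$ is negative. If $Hh=0$, then $\phi(Ah)=0$ and $\chi(h)<0$, so it is again negative.

By (2.1), $\Delta(\lambda,\tau)\ge ct^3-M\tau t^4$ for small $t$. Take $t$ to be a small multiple of $1/\tau$.

(b) Let $F:=\mathscr X\times\mathscr C$ and

$$N:=\{(h,d):Hh=0,\ \phi(d)=0,\ d=Ah\}.$$

Since $\phi$ is positive semidefinite, $N$ is a subspace, and every $q_\tau$ is invariant under translation by $N$. The orthogonal projection $F'$ of $F$ onto $N^\perp$ is a polyhedral cone, hence closed.

Suppose that $(h',Ah')\in F'$ is nonzero. It differs by an element of $N$ from some $(h,Ah)\in F\setminus N$. Here $h\in C$. If $\Psi(h)$ were zero, (3.7) would put $(h,Ah)$ in $N$. Thus $q_0(h',Ah')=\Psi(h)>0$.

By compactness, for some $\tau>0$ the form $q_\tau$ is positive on all unit vectors of $F'$. Together with Hoffman's bound, this gives

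$$q_\tau(u)\ge c\operatorname{dist}(u,N)^2\ge c'\operatorname{dist}(u,F\cap N)^2\qquad\forall u\in F .$$

In particular, (3.4) holds.

Given $h$, let $u=(h,d)$, where $d$ attains $\Theta_\tau(h)$. Let $\bar u=(\bar h,A\bar h)$ be the projection of $u$ onto $F\cap N$. Then $\|\bar u\|\le\|u\|\le M\|h\|$, and $\chi(\bar h)\ge0$ by (3.7). Therefore

$$\chi(h)\ge\chi(\bar h)-M\|h\|^2\|u-\bar u\|\ge-M\|h\|^2\sqrt{\Theta_\tau(h)},$$

and Theorem 3.2 applies. □

## 4. Decay of the duality gap

We keep the setting of §3.1 and examine the strength of (3.3) by itself. We begin with a familiar consequence of second-order regularity (cf. Bonnans and Shapiro 2000, §3.3.3).

**Lemma 4.1.** *Let $f$ and $G$ be $C^2$ near $x_0$, and let $K$ be second-order regular at $z_0$. Suppose that $(x_n,z_n)\in\mathscr X\times K$ satisfy*

$$0<t_n:=\|x_n-x_0\|\to0,\qquad y_n=o(t_n),\qquad W(x_n,z_n)\le Mt_n^2 .$$

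*Then there is a unit vector $h\in C$ such that, along a subsequence, $W(x_n,z_n)\ge\frac12t_n^2\Psi(h)+o(t_n^2)$.*

**Proof.** Pass to a subsequence with $t_n\downarrow0$ and $(x_n-x_0)/t_n\to h$. Then $(z_n-z_0)/t_n\to Ah$, and

$$W(x_n,z_n)=\tfrac12t_n^2\langle Hh,h\rangle+\iota(z_n)+o(t_n^2).$$

Hence $0\le\iota(z_n)\le Mt_n^2$, which shows that $h\in C$. Write $z_n=z_0+t_nAh+\frac12t_n^2w_n$, so that $t_nw_n\to0$. Second-order regularity gives

$$\iota(z_n)=-\tfrac12t_n^2\langle\lambda,w_n\rangle\ge\tfrac12t_n^2\phi(Ah)+o(t_n^2).\qquad\square$$

This proof does not use (Q). If (Q) fails along a sequence $x_n\to x_0$, let $z_n$ be the projection of $G(x_n)$ onto $K$. Then $y_n=o(t_n^2)$ and $W(x_n,z_n)\le o(t_n^2)$, so $\Psi(h)\le0$ for some unit vector $h\in C$. Thus the sufficient condition of Shapiro and Sun implies (Q).

The next theorem is close in spirit to the results of Rockafellar (1983) and Gauvin and Janin (1988), which relate second-order multipliers to first-order behavior of the optimal value.

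**Theorem 4.1.** *Let $f$ and $G$ be $C^2$ near $x_0$, and let $K$ be second-order regular at $z_0$.*

(a) *If (3.3) holds, then $\Delta(\lambda,\tau)=o(\tau^{-1})$. Otherwise $\Delta(\lambda,\tau)\asymp\tau^{-1}$.*

(b) *If Robinson's condition $0\in\operatorname{int}(z_0+A\mathscr X-K)$ holds and no Lagrange multiplier satisfies (3.3), then $v(0)-\operatorname{val}(D_\tau)\asymp\tau^{-1}$.*

**Proof.** For $x$ near $x_0$ we have $W\ge-M\|x-x_0\|^2$. By (2.3), $W\ge-M\|y\|$, so Lemma 2.1 gives $\Delta(\lambda,\tau)=O(\tau^{-1})$.

Suppose that (3.3) holds. We claim that the hypothesis of Lemma 2.1 holds with $p=1$ for every $a>0$. Otherwise there are $x_n\to x_0$ and $z_n\in K$ with $W(x_n,z_n)<-a\|y_n\|$. Since $W(x_0,\cdot)\ge0$ on $K$, we have $t_n:=\|x_n-x_0\|>0$. Moreover,

$$t_n^2/\kappa\le\|y_n\|\le Mt_n^2/a .$$

Thus $W(x_n,z_n)<-at_n^2/\kappa$, contrary to Lemma 4.1 and (3.3). Hence $\Delta(\lambda,\tau)=o(\tau^{-1})$.

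For the lower bounds, suppose that $\tau_n\to\infty$ and $\tau_n\Delta(\lambda_n,\tau_n)\to0$. It suffices to show that every cluster point $\mu$ of $\{\lambda_n\}$ is a Lagrange multiplier satisfying (3.3), and that $\{\lambda_n\}$ is bounded under Robinson's condition.

Call $(a,e)\in\mathbb R\times\mathscr Y$ a *test pair* if there are $(x_t,z_t)\in\mathscr X\times K$, for small $t>0$, with

$$f(x_t)-v(0)=ta+o(t),\qquad y_t=te+o(t).$$

Taking $t=\delta/\tau_n$ in (2.1) gives

$$\tau_n\Delta(\lambda_n,\tau_n)\ge\delta\big(\langle\lambda_n,e+o(1)\rangle-a\big)-\delta^2\|e\|^2+o(1). \tag{4.1}$$

Letting $n\to\infty$ along a subsequence, and then $\delta\downarrow0$, we obtain $\langle\mu,e\rangle\le a$.

Line segments show that $(Df(x_0)h,\ z-z_0-Ah)$ is a test pair for all $h\in\mathscr X$ and $z\in K$. It follows that $\mu\in\Lambda(x_0)$.

Now let $h$ be critical for $\mu$, so that $Df(x_0)h=0$, and let $w\in T_K^2(z_0,Ah)$. Consider the curves $x_0+sh$ and $z_0+sAh+\frac12s^2w+o(s^2)\in K$, with $t=s^2/2$. They give the test pair

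$$\big(D^2f(x_0)(h,h),\ w-D^2G(x_0)(h,h)\big).$$

Hence $\langle\mu,w\rangle\le D^2_{xx}L(x_0,\mu)(h,h)$, which is (3.3) for $\mu$.

Finally, suppose that $\|\lambda_n\|\to\infty$ along a subsequence. By (4.1), a cluster point of $\lambda_n/\|\lambda_n\|$ is a unit vector having nonpositive inner product with every $z-z_0-Ah$. This contradicts Robinson's condition. □

For standard sets, the estimate $o(\tau^{-1})$ improves to a power rate. The exponent is governed by an error bound for the critical cone:

$$\operatorname{dist}(h,C)\le M\|h\|^{1-\theta}\operatorname{dist}(Ah,\mathscr C)^\theta\qquad\forall h\in\mathscr X. \tag{4.2}$$

**Theorem 4.2.** *Let $K$ be standard, and let $f$ and $G$ be $C^{2,1}$ near $x_0$. Suppose that (3.3) holds and that (4.2) holds with $\theta\in(0,1]$. Then $\lambda\in\mathscr A_p$ for $p=(4-\theta)/(4-2\theta)$, and*

$$\Delta(\lambda,\tau)=O\big(\tau^{-(4-\theta)/(4-3\theta)}\big).$$

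**Proof.** Let $x=x_0+h$ and $z\in K$ satisfy $W(x,z)<0$, with $h$ and $y$ small. Put $\varepsilon:=\|y\|^{1/2}$. By (2.3),

$$\|h\|\le M\varepsilon,\qquad\|z-z_0\|\le M\varepsilon,\qquad\|z-z_0-Ah\|\le M\varepsilon^2 .$$

Take $d$ and $s$ from Lemma 3.1(i). Since $s\le\iota(z)\le M\varepsilon$,

$$e:=\|d-Ah\|\le M\big(\sqrt{\varepsilon s}+\varepsilon^2\big)\le M\varepsilon .$$

Let $\bar h$ be the projection of $h$ onto $C$. By (4.2),

$$\|h-\bar h\|+\|d-A\bar h\|\le M\varepsilon^{1-\theta}e^\theta .$$

The vectors $h$, $\bar h$ and $d$ are all $O(\varepsilon)$. Taylor's formula, Lemma 3.1(i) and (3.3) now give

$$\begin{aligned}W(x,z)&\ge s+\tfrac12\langle Hh,h\rangle+\tfrac12\phi(d)-M\varepsilon^3\\&\ge s+\tfrac12\Psi(\bar h)-M\varepsilon^{2-\theta}e^\theta-M\varepsilon^3\\&\ge s-M\varepsilon^{2-\theta/2}s^{\theta/2}-M\varepsilon^{2+\theta}.\end{aligned}$$

By Young's inequality with exponents $2/\theta$ and $2/(2-\theta)$,

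$$M\varepsilon^{2-\theta/2}s^{\theta/2}\le s+M'\varepsilon^{(4-\theta)/(2-\theta)} .$$

Since $2+\theta\ge(4-\theta)/(2-\theta)=2p$, we conclude that $W\ge-M\|y\|^p$. Lemma 2.1 and (2.2) complete the proof. □

If $\mathscr C$ is polyhedral, Hoffman's bound gives (4.2) with $\theta=1$.

For $K=\mathbb S^m_+$, define the *defect* of strict complementarity by

$$k:=|\beta|=m-\operatorname{rank}G(x_0)-\operatorname{rank}\lambda .$$

We use the following theorem of Sturm (2000, Theorem 3.3 and Lemma 3.6); see also Lourenço (2021). If $k\ge1$ and $\mathscr M$ is a subspace of the symmetric $k\times k$ matrices, then on each bounded set

$$\operatorname{dist}(U,\mathscr M\cap\mathbb S^k_+)\le M\big(\operatorname{dist}(U,\mathscr M)+\operatorname{dist}(U,\mathbb S^k_+)\big)^{2^{1-k}} .$$

This yields (4.2) with $\theta=2^{1-k}$, as follows. Put

$$\mathscr X_0:=\{h:(Ah)_{\beta\gamma}=0,\ (Ah)_{\gamma\gamma}=0\},\qquad\mathscr M:=\{(Ah)_{\beta\beta}:h\in\mathscr X_0\}.$$

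By homogeneity, let $\|h\|=1$, and put $e:=\operatorname{dist}(Ah,\mathscr C)$. There is $h'\in\mathscr X_0$ with $\|h-h'\|\le Me$. By Sturm's bound, $(Ah')_{\beta\beta}$ lies within $Me^\theta$ of $\mathscr M\cap\mathbb S^k_+$. A linear right inverse of the map $\mathscr X_0\to\mathscr M$ then produces a point of $C$ within $Me^\theta$ of $h'$.

Set $p_0:=3/2$, $\rho_0:=3$, and

$$p_k:=\frac{2^{k+1}-1}{2^{k+1}-2},\qquad\rho_k:=\frac{2^{k+1}-1}{2^{k+1}-3}\qquad(k\ge1).$$

Theorems 4.1 and 4.2, together with (2.2), give the following result.

**Corollary 4.1.** *Let $K=\mathbb S^m_+$, let $f$ and $G$ be $C^{2,1}$ near $x_0$, and let $\lambda$ have defect $k$. The following are equivalent:*

(i) *the second-order necessary condition (3.3) holds;*

(ii) $\Delta(\lambda,\tau)=o(\tau^{-1})$;

(iii) $\Delta(\lambda,\tau)=O(\tau^{-\rho_k})$;

(iv) $\lambda\in\mathscr A_{p_k}$.

Combining Theorems 3.3, 4.1 and 4.2 gives a complete classification when $\mathscr C$ is polyhedral.

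**Corollary 4.2.** *Let $K$ be standard, let $\mathscr C$ be polyhedral, and let $f$ and $G$ be $C^{3,1}$ near $x_0$. Exactly one of the following holds:*

(i) *(3.3) fails, and $\Delta(\lambda,\tau)\asymp\tau^{-1}$;*

(ii) *(3.3) holds, (3.7) fails, and $\Delta(\lambda,\tau)\asymp\tau^{-3}$;*

(iii) *(3.3) and (3.7) hold, and $\lambda\in\mathscr A$.*

*Consequently, for $1<p\le3/2$, $\lambda\in\mathscr A_p$ if and only if (3.3) holds. For $3/2<p\le2$, $\lambda\in\mathscr A_p$ if and only if $\lambda\in\mathscr A$.*

### 4.1. Sharpness

The exponents in Corollary 4.1 cannot be improved, even if the multiplier is allowed to depend on $\tau$. The chain of $2\times2$ minors in the construction below is adapted from the worst-case example of Sturm (2000).

**Theorem 4.3.** *For every $k\ge0$ there is a problem (1.1), with polynomial data and $K=\mathbb S^{k+2}_+$, that has the following properties. It has a unique solution, at which Robinson's condition holds. It satisfies (R), (Loc) and (Q). It has a multiplier of defect $k$ satisfying (3.3). Finally,*

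$$v(0)-\operatorname{val}(D_\tau)\asymp\tau^{-\rho_k},\qquad\mathscr A_p=\emptyset\quad\text{for }p>p_k .$$

**Proof.** Let $x=(\xi,a,w,b)\in\mathbb R^3\times\mathbb R^k$. The matrix

$$B(x):=\begin{pmatrix}\xi+a^2-w^2&2aw\\2aw&\xi-a^2+w^2\end{pmatrix}$$

has eigenvalues $\xi\pm(a^2+w^2)$. For $k=0$, put $G:=B$ and $f:=\xi-a^3+a^4$.

For $k\ge1$, index the rows by $0,1,\dots,k+1$, and place $B(x)$ in the rows and columns $1$ and $k+1$. Put

$$G_{00}:=a,\qquad G_{0j}=G_{j0}:=b_j\ \ (1\le j\le k),\qquad G_{jj}:=b_{j-1}\ \ (2\le j\le k).$$

All other entries are zero. The objective is $f:=\xi-ab_k+\|b\|^2$.

*The standing assumptions.* In both cases $f\ge\xi-\frac12a^2+\frac12\|b\|^2$. If $G(x)+y\succeq0$, then $\xi+\|y\|\ge a^2+w^2$. It follows that

$$f(x)+2\|y\|\ge\tfrac14\big(|\xi|+a^2+w^2+\|b\|^2\big). \tag{4.3}$$

Hence $x_0=0$ is the unique solution, $v(0)=0$, and (R) and (Loc) hold. Taking $y$ with $\|y\|=\operatorname{dist}(G(x),K)$ in (4.3) gives (Q). For $h=(1,k+1,0,1,\dots,1)$ we have $Ah\succ0$, which is Robinson's condition.

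*The multiplier.* Let $\lambda$ equal $-\frac12I$ on the block occupied by $B$, and zero elsewhere. Then $L(x,\lambda)=f(x)-\xi$. Thus $\lambda\in\Lambda(0)$, and its defect is $k$. Since $z_0=0$, we have $\phi=0$.

A critical direction satisfies $\xi=0$ and $Ah\succeq0$. This forces $b_1=0$, then $b_2=0$, and so on. Therefore $\Psi=0$ on $C$, and (3.3) holds. Corollary 4.1 gives the upper bound for the gap.

*The lower bound.* Take $a=t>0$ and $w=\pm t$. Let $y_\pm$ cancel the two off-diagonal entries $\pm2t^2$ of $B$. Then $y_-=-y_+$ and $\|y_\pm\|^2=8t^4$.

For $k=0$, take $\xi=0$ and put $\omega:=1$. Then $G(x)+y_\pm=0$ and $f(x)=-t^3+t^4$.

For $k\ge1$, put $\omega:=1/(2^k-1)$ and

$$b_j:=\frac tk\Big(\frac{t^{1+\omega}}2\Big)^{2^{-j}}\quad(0\le j\le k),\qquad\xi:=b_0=\frac{t^{2+\omega}}{2k}.$$

Then $b_j^2/b_{j-1}=t/k$ for $1\le j\le k$. The Schur complement criterion gives $G(x)+y_\pm\succeq0$. Since $(1+\omega)2^{-k}=\omega$,

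$$\frac{t^{1+\omega}}{\sqrt2\,k}\le b_k\le\frac{t^{1+\omega}}k .$$

Moreover, $b_j\le b_k$ for small $t$. Thus

$$f(x)\le\Big(\frac12-\frac1{\sqrt2}\Big)\frac{t^{2+\omega}}k+O(t^{2+2\omega}).$$

In all cases, therefore, $v(y_\pm)\le-ct^{2+\omega}$ for small $t$. For any $\mu\in\mathscr Y$, one of the two numbers $\langle\mu,y_\pm\rangle$ is nonnegative. Hence

$$g(\mu,\tau)\le-ct^{2+\omega}+8\tau t^4\qquad\forall\mu\in\mathscr Y .$$

Choosing $t^{2-\omega}=c/(16\tau)$ gives

$$v(0)-\operatorname{val}(D_\tau)\ge c'\tau^{-(2+\omega)/(2-\omega)}=c'\tau^{-\rho_k}.$$

The assertion about $\mathscr A_p$ follows from (2.2), because $p_k/(2-p_k)=\rho_k$. □

We close with two remarks. First, in the example with $k=0$, replace the objective by $f=\xi$. The derivatives at $0$ up to order two are unchanged, and (4.3) still holds. But now $v(y)\ge\langle\lambda,y\rangle$, so $\lambda\in\mathscr A$. Thus no condition on first and second derivatives can characterize augmented Lagrange multipliers, even under (Q) and Robinson's condition.

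Second, polyhedrality of $\mathscr C$ cannot be dropped from Theorem 3.3(b). Keep $G$ and $\lambda$ from the example with $k=2$, and take

$$f:=\xi-a^2b_2+a^4+2\|b\|^4 .$$

Since $a^2|b_2|\le\frac12a^2+a^4+b_2^4$, inequality (4.3) holds with $\|b\|^4$ in place of $\|b\|^2$. This gives (R) and (Loc). For $x$ near $0$, it also gives $|\xi|+a^2+w^2\le Mm(x)$, where $m(x):=\max\{f(x),\operatorname{dist}(G(x),K)\}$. Now consider the projection of $G(x)$ onto $K$. Its principal minors in the rows $\{0,1\}$ and $\{0,2\}$ give, successively, $b_1^2\le Mm(x)$ and $b_2^2\le Mm(x)$. So (Q) holds.

Here $H=0$, and $\chi(h)=-6a^2b_2$ vanishes on $C$. Hence (3.3) and (3.7) hold. However, for $h=(0,1,0,t^2,t)$,

$$\chi(h)=-6t,\qquad\Theta_\tau(h)=2\tau\operatorname{dist}(Ah,\mathscr C)^2=4\tau t^4 .$$

For every $\tau$, inequality (3.5) fails when $t>0$ is small, so $\lambda\notin\mathscr A$. From defect two on, the quantitative condition (3.5) therefore cannot be replaced by the pointwise condition (3.7).
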